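\documentclass[10pt]{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\h}{^{\rm H}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\normf}[1]{\|#1\|_{\rm F}}
\newcommand{\lest}{\le_{\rm st}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\title{The Worst-Case Distribution of the Frobenius Error in the Randomized SVD, and Order-Optimal Sketch Sizes for the Randomized t-SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
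The worst-case mean of the squared Frobenius error of the randomized singular value decomposition is known. In this paper, we determine the worst-case distribution. Consider the rank-$k$ output computed from a Gaussian test matrix with $k+p$ columns, over the same field as the input. We prove that its relative excess squared error is stochastically dominated by a scaled Lawley--Hotelling trace, and hence by $\normf{W_1^\dagger}^2$ for a $k\times(k+p)$ Gaussian matrix $W_1$. With $q$ subspace iterations the bound is multiplied by $(\sigma_{k+1}/\sigma_k)^{4q}$. The Lawley--Hotelling bound is sharp at every threshold, and no other random test matrix gives the algorithm a smaller worst-case failure probability. For the randomized tensor SVD based on the t-product, we obtain comparisons of convex moments that do not depend on the number of frontal slices. Consequently, for $\varepsilon\le1$ and $\delta\le1/2$, the number of test vectors that the basic method needs, on matrices or tensors of unrestricted size, to come within a factor $1+\varepsilon$ of the optimal squared error with probability $1-\delta$ is
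\[
\Theta\left(\frac{k}{\varepsilon}+\frac{\log(1/\delta)}{\log(2+\varepsilon\log(1/\delta))}\right).
\]
\end{abstract}

\section{Introduction}

Large datasets are routinely compressed by randomized low-rank approximation. The randomized singular value decomposition (r-SVD)~\cite{hmt} multiplies a matrix $A$ by a test matrix $W$ with $\ell=k+p$ columns and then looks for a rank-$k$ approximation in the range of the product. Zhang, Saibaba, Kilmer and Aeron~\cite{zska} carried the method over to the tensor SVD (t-SVD) of Kilmer and Martin~\cite{km}. Their algorithm, the rt-SVD, applies one Gaussian matrix to all the frontal slices of a tensor in the Fourier domain.

Such an algorithm is normally run once, so its user needs to know how likely it is that this run is inaccurate. The question is pressing for tensors, where many slices depend on the same random numbers. A tail bound that does not involve the number of slices is stated in~\cite[Theorem 6]{zska}. Its constant grows with the number of columns of the input, and it does not give an error factor close to one without subspace iteration. Its proof also leaves two points open. An estimate for one slice is applied to all slices simultaneously, and rotation invariance of a real Gaussian matrix is used for slices that are complex. Repairing these points leads to a more basic question, which concerns a single matrix: for a given tolerance, what is the largest failure probability over all inputs?

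The corresponding question for the mean has been answered. Halko, Martinsson and Tropp~\cite[Theorem 10.5]{hmt} bounded the expected squared Frobenius error by $1+k/(p-1)$ times the optimum. Following work of Gu~\cite{gu}, the factor was extended in~\cite[Theorem 2]{zska} to $1+(\sigma_{k+1}/\sigma_k)^{4q}k/(p-1)$ for $q$ subspace iterations. Epperly and Webber~\cite{ew} recently found the exact worst-case mean of the untruncated approximation for $q=0$, and proved that Gaussian test matrices are minimax optimal for it.

Exact distributions are known for other measures of error. Witten and Cand\`es~\cite{wc} identified the worst case in the spectral norm. Their argument uses the monotonicity of the error in the singular values, so that every trailing singular value can be raised to $\sigma_{k+1}$. In the Frobenius norm it is the \emph{sum} of the trailing squares that is fixed, and monotonicity does not say how this sum should be distributed. Wang and Townsend~\cite{wt} expressed the distribution of the largest principal angle, for a given spectrum, through hypergeometric functions.

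For the Frobenius norm, to the best of our knowledge, only inequalities have been available~\cite{cw,gu,hmt}. The standard analysis~\cite[Theorems 9.1 and 10.7]{hmt} requires on the order of $(k+\log(1/\delta))/\varepsilon$ test vectors for accuracy $1+\varepsilon$ and failure probability $\delta$. Kressner and Lam~\cite[Theorem 9]{kl} proved a tail bound for one sketch shared by a family of real matrices. It is independent of the size of the family, but contains a factor $1+k$ that oversampling does not reduce.

\paragraph{Contributions} We find the exact worst-case distribution of the Frobenius error of the rank-$k$ r-SVD, for every rank, oversampling, number of iterations and matrix size, over the real and the complex numbers (Theorem~\ref{t_upper}). We show that Gaussian test matrices minimize the worst-case failure probability at all tolerances simultaneously (Theorem~\ref{t_lower}). For the rt-SVD we bound all increasing convex moments of the error (Theorem~\ref{t_tensor}). These bounds are sharp if complex slices receive complex Gaussian sketches, and for the real sketch of~\cite{zska} they are obtained at the price of a factor two in the sketch size. Finally, we determine the necessary and sufficient sketch size up to absolute constants (Theorem~\ref{t_size}). The cost of confidence turns out not to be multiplied by $1/\varepsilon$: with $O(k/\varepsilon)$ test vectors the failure probability is already below $e^{-k/\varepsilon}$, however many slices there are.

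Section~\ref{s_prelim} fixes notation and recalls the algorithms. Section~\ref{s_matrix} presents the results for matrices, and section~\ref{s_tensor} those for tensors. Section~\ref{s_concl} lists some open questions. The proofs are in Appendices~\ref{a_matrix} and~\ref{a_tensor}.

\section{Preliminaries}\label{s_prelim}

The field $\F$ is $\R$ or $\C$, and we set $\beta=1$ or $\beta=2$ accordingly. Over $\R$, ``unitary'' means orthogonal. A matrix is \emph{Gaussian over $\F$} if its entries are independent standard normal variables in $\F$, normalized by $\E|g|^2=1$. We write $X\lest Y$ if $\Prob\{X>t\}\le\Prob\{Y>t\}$ for all $t$. Throughout, $k\ge1$ is the target rank, $p\ge0$ is the oversampling parameter, and $\ell=k+p$.

\subsection{The r-SVD}

Let $A\in\F^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $A_k$ denote a truncated SVD of rank $k$. Given $W\in\F^{n\times\ell}$ and $q\ge0$, the r-SVD with subspace iteration computes an orthonormal basis $Q$ for the range of $(AA\h)^qAW$ and returns
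\[
\widetilde A=Q\,(Q\h A)_k .
\]
We define the optimal squared error, the excess error and the singular value ratio by
\[
\theta=\sum_{j>k}\sigma_j^2,\qquad \Delta=\normf{A-\widetilde A}^2-\theta,\qquad \tau=\frac{\sigma_{k+1}}{\sigma_k}\le 1 .
\]
Since $\normf{A-QB}^2=\normf{A-QQ\h A}^2+\normf{Q\h A-B}^2$, the output is a best approximation of rank at most $k$ with columns in $\range(Q)$. In particular, enlarging $\range(W)$ cannot increase $\Delta$, and
\begin{equation}\label{e_ritz}
\Delta=\sum_{j\le k}\big(\sigma_j(A)^2-\sigma_j(Q\h A)^2\big).
\end{equation}
If $\operatorname{rank}A\le\ell$ and $W$ is Gaussian over either field, then $\Delta=0$ almost surely.

\subsection{The extremal distribution}

\begin{definition}
Let $N>p$. Let $W_1\in\F^{k\times\ell}$ and $G_0\in\F^{(N-p)\times k}$ be independent and Gaussian over $\F$, and put $S=(W_1W_1\h)^{-1}$. We define
\[
X_N=\frac1N\,S^{1/2}G_0\h G_0S^{1/2},\qquad Z_N=\tr X_N,\qquad Z_\infty=\tr S=\normf{W_1^\dagger}^2 .
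\]
We write $Z_N^{\F}(k,\ell)$ when the parameters need to be displayed.
\end{definition}

The variable $NZ_N$ is the null Lawley--Hotelling trace of multivariate analysis~\cite{muirhead}. By the law of large numbers, $Z_N\to Z_\infty$ in distribution. For a fixed unit vector $v$, the variable $1/(v\h Sv)$ has the gamma density
\begin{equation}\label{e_density}
f(\chi)\propto\chi^{\alpha-1}e^{-\beta\chi/2},\qquad \alpha=\beta(p+1)/2 ,
\end{equation}
because it is distributed as the squared distance from one row of $W_1$ to the span of the others. Hence $\E Z_N=\frac{N-p}{N}\cdot\frac{k}{p+1-2/\beta}$ when $\alpha>1$.

\subsection{The t-SVD and the rt-SVD}

For $\mc A\in\R^{n_1\times n_2\times n_3}$, let $\hat A^{(1)},\dots,\hat A^{(n_3)}$ be the frontal slices after a discrete Fourier transform along the third mode. Then $\normf{\mc A}^2=n_3^{-1}\sum_i\normf{\hat A^{(i)}}^2$. The t-product multiplies corresponding Fourier slices. Truncating the SVD of each slice gives the truncated t-SVD $\mc A_k$, a best approximation of tubal rank at most $k$~\cite{km}. The first slice is real, and so is slice $n_3/2+1$ when $n_3$ is even. For these indices we set $\F_i=\R$. The remaining slices form complex conjugate pairs, and for them $\F_i=\C$.

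Given a test tensor $\mc W\in\R^{n_2\times\ell\times n_3}$, the rt-SVD applies the r-SVD to $\hat A^{(i)}$ with test matrix $\hat W^{(i)}$ and $q_i$ iterations, treating conjugate slices alike. We denote its output by $\widetilde{\mc A}$.

\begin{definition}
The test tensor is \emph{one-slice Gaussian} if all the $\hat W^{(i)}$ equal one real Gaussian matrix. It is \emph{slicewise Gaussian} if each $\hat W^{(i)}$ is a fixed nonzero multiple of a Gaussian matrix over $\F_i$, with arbitrary dependence between slices.
\end{definition}

The first kind is the random tensor of~\cite{zska}. A tensor with independent standard normal entries is of the second kind. So is the tensor made from just two independent real Gaussian matrices $W,W'$ by using $W$ on the real slices and $W\pm\mathrm iW'$ on the conjugate pairs.

\section{The Error Distribution of the r-SVD}\label{s_matrix}

In this section we assume that $\ell<\min\{m,n\}$, and we put $N=\min\{m,n\}-k$. When $\sigma_{k+1}>0$, the normalized excess is
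\[
\rho=\frac{\Delta}{\tau^{4q}\,\theta},\qquad\text{so that}\qquad \normf{A-\widetilde A}^2=(1+\tau^{4q}\rho)\,\normf{A-A_k}^2 .
\]

\begin{theorem}[Worst-case distribution]\label{t_upper}
Let $A\in\F^{m\times n}$ have $\sigma_{k+1}>0$, and let $W$ be Gaussian over the same field. With $\Sigma_1=\diag(\sigma_1,\dots,\sigma_k)$,
\begin{equation}\label{e_weighted}
\Delta\ \lest\ \Big(\sum_{j>k}\sigma_j^{4q+2}\Big)\,\tr\big(\Sigma_1^{-4q}X_N\big).
\end{equation}
In particular $\rho\lest Z_N\lest Z_\infty$. Moreover, for every $t\ge0$,
\begin{equation}\label{e_exact}
\sup_{A\in\F^{m\times n},\ \sigma_{k+1}>0}\Prob\{\rho>t\}=\Prob\{Z_N>t\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{a_matrix}.
\end{proof}

No gap between $\sigma_k$ and $\sigma_{k+1}$ is assumed. Taking expectations shows that the factor $1+\tau^{4q}k/(p-1)$ of~\cite[Theorem 2]{zska} holds for the truncated output in the real case. The full statement gives the smallest constant that can replace $k/(p-1)$ at any prescribed confidence level, namely the corresponding quantile of $Z_N$.

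For a simple numerical illustration, take $\F=\R$, $k=30$ and $p=20$, as in the example following~\cite[Theorem 6]{zska}. By~\eqref{e_density} and Minkowski's inequality, $\E Z_\infty^{10}\le30^{10}/19!!$. Markov's inequality then gives $\rho\le160$ with probability at least $1-10^{-16}$, for real matrices of any size. The corresponding constant $C_\delta^2$ in~\cite{zska} exceeds $1800$ for $n=100$ and grows linearly with $n$.

The next result shows that a different choice of test vectors cannot help.

\begin{theorem}[Optimality at every confidence level]\label{t_lower}
Let the columns $w_1,\dots,w_\ell\in\F^n$ of $W$ be produced by any randomized procedure in which $w_j$ depends on $A$ only through $Aw_1,\dots,Aw_{j-1}$. Then, for every $q\ge0$ and $t\ge0$, the r-SVD satisfies
\[
\sup_{A\in\F^{m\times n},\ \sigma_{k+1}>0}\Prob\{\rho>t\}\ \ge\ \Prob\{Z_N>t\}.
\]
\end{theorem}
\begin{proof}
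See Appendix~\ref{a_matrix}.
\end{proof}

The hard matrices have two distinct singular values, as in~\cite{ew,wc}. The main work is to show that no uneven tail of singular values is worse than the flat one at any threshold.

\begin{remark}\label{r_struct}
Theorem~\ref{t_upper} cannot be deduced from the usual structural bound $\Delta\le\normf{\Sigma_2W_2W_1^\dagger}^2$ for $q=0$, written in the notation of Appendix~\ref{a_matrix}. If $\F=\R$ and $\Sigma_2$ has rank one, the right side is distributed as $\theta\chi_k^2/\chi^2_{p+1}$, with independent chi-square variables. It exceeds $\varepsilon\theta$ with probability at least $\frac12\Prob\{\chi_1^2>2\varepsilon\ell\}$. For small $\delta$, any argument through this bound therefore needs $\ell\gtrsim\log(1/\delta)/\varepsilon$. The bound ignores the fact that the $p$ spare columns remove the directions in which the tail is concentrated. We prove that this gain always compensates for the larger fluctuations of an uneven tail.
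\end{remark}

\begin{remark}
Let $q=0$. The untruncated error $\normf{A-QQ\h A}^2$ is at most $\normf{A-\widetilde A}^2$. For the hard matrices in Appendix~\ref{a_matrix} the two differ by $p\theta/N$. Thus $1+Z_\infty$ is also the exact worst-case law, over all matrix sizes, of $\normf{A-QQ\h A}^2/\theta$. Furthermore, the Nystr\"om approximation of a positive semidefinite matrix $B$ is $B^{1/2}QQ\h B^{1/2}$, where $Q$ is computed from $A=B^{1/2}$. So Theorem~\ref{t_upper} also gives the worst-case law of the trace-norm error of the rank-$k$ Nystr\"om method of~\cite{tyuc}.
\end{remark}

\section{Randomized Tensor SVD}\label{s_tensor}

Let $\theta_i$ and $\tau_i$ be the quantities $\theta$ and $\tau$ for the slice $\hat A^{(i)}$, with $\tau_i=0$ if $\theta_i=0$. We set
\[
\Delta(\mc A)=\normf{\mc A-\widetilde{\mc A}}^2-\normf{\mc A-\mc A_k}^2,\qquad
\omega=\frac1{n_3}\sum_{i=1}^{n_3}\tau_i^{4q_i}\theta_i\ \le\ \normf{\mc A-\mc A_k}^2 .
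\]
Equality holds in the last relation when all $q_i=0$. The errors on different slices can be dependent in a complicated way, so we compare convex moments instead of distribution functions.

\begin{theorem}\label{t_tensor}
Let $\ell<\min\{n_1,n_2\}$ and $N=\min\{n_1,n_2\}-k$, and let $\psi:[0,\infty)\to\R$ be convex and nondecreasing. The suprema below are over all $\mc A\in\R^{n_1\times n_2\times n_3}$ with $\omega>0$.
\begin{enumerate}
\item[(a)] If $\mc W$ is slicewise Gaussian, then
\[
\sup_{\mc A}\E\,\psi\big(\Delta(\mc A)/\omega\big)=\max_{i}\E\,\psi\big(Z_N^{\F_i}(k,\ell)\big).
\]
\item[(b)] If $\mc W$ is one-slice Gaussian and $\ell\ge2k$, then
\[
\sup_{\mc A}\E\,\psi\big(\Delta(\mc A)/\omega\big)\le\E\,\psi\big(Z_N^{\C}(k,\lfloor\ell/2\rfloor)\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{a_tensor}.
\end{proof}

The maximum in (a) involves at most two distinct values. Choosing $\psi(x)=(x-s)_+$ gives tail bounds that are free of $n_3$, and replacing $Z_N$ by $Z_\infty$ removes the other two dimensions as well. These bounds lead to the correct sketch size.

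\begin{theorem}[Sketch size]\label{t_size}
Let $0<\varepsilon\le1$ and $0<\delta\le1/2$, and define
\[
\ell_0=\frac k\varepsilon+\frac{\log(1/\delta)}{\log(2+\varepsilon\log(1/\delta))}.
\]
\begin{enumerate}
\item[(a)] There is an absolute constant $C_1$ with the following property. If $\ell\ge C_1\ell_0$ and $\mc W$ is one-slice or slicewise Gaussian, then for every real tensor $\mc A$ and all iteration counts, with probability at least $1-\delta$,
\[
\normf{\mc A-\widetilde{\mc A}}^2\le\normf{\mc A-\mc A_k}^2+\varepsilon\omega\le(1+\varepsilon)\normf{\mc A-\mc A_k}^2 .
\]
\item[(b)] Fix $n_3\ge1$ and $\ell\ge k$, and let all $q_i=0$. Suppose that for every $n_1,n_2$ there is a random real test tensor with $\ell$ lateral slices, chosen independently of the input, for which the conclusion of (a) holds for every tensor of that size. Then $\ell\ge\ell_0/8$.
\end{enumerate}
\end{theorem}
\begin{proof}
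See Appendix~\ref{a_tensor}.
\end{proof}

The case $n_3=1$ is the r-SVD of a real matrix. Theorem~\ref{t_size} shows that sharing one real Gaussian matrix among all slices, as proposed in~\cite{zska}, is optimal up to a constant factor in the sketch size, for all accuracies and confidence levels in the stated range.

\section{Conclusion and Future Work}\label{s_concl}

We identified the worst-case law of the Frobenius error of the r-SVD and showed that Gaussian test matrices are minimax optimal at each of its quantiles. For the rt-SVD, this gave guarantees that are independent of the number of slices, together with the right order of the sketch size.

Several questions remain. We have not shown that the halving of $\ell$ in Theorem~\ref{t_tensor}(b) is needed. Our comparison treats the trace of a matrix of errors, and an extension to its individual eigenvalues would give worst-case laws for the principal angles. It would also be useful to know whether sparse or Fourier-based sketches attain the sketch size in Theorem~\ref{t_size}.

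\appendix
\section{Randomized subspace iteration}\label{a_matrix}

\subsection{Reduction to a comparison inequality}

Write the thin SVD as $A=U_1\Sigma_1V_1\h+U_2\Sigma_2V_2\h$, where $\Sigma_1$ is $k\times k$ and $\Sigma_2$ is $N\times N$. Put $W_1=V_1\h W$ and $W_2=V_2\h W$. The following is a variant of the structural bounds in~\cite{bdm,gu,hmt,zska}, in which any right inverse may replace $W_1^\dagger$.

\begin{lemma}\label{l_struct}
If $\sigma_k>0$ and $W_1K=\Id$, then $\Delta\le\normf{\Sigma_2^{2q+1}W_2K\Sigma_1^{-2q}}^2$.
\end{lemma}
\begin{proof}
The matrix
\[
B=(AA\h)^qAWK\Sigma_1^{-2q}V_1\h=U_1\Sigma_1V_1\h+U_2\Sigma_2^{2q+1}W_2K\Sigma_1^{-2q}V_1\h
\]
has rank at most $k$ and columns in $\range(Q)$. Thus $\normf{A-\widetilde A}\le\normf{A-B}$. Since $V_1\h V_2=0$, we have $\normf{A-B}^2=\theta+\normf{\Sigma_2^{2q+1}W_2K\Sigma_1^{-2q}}^2$.
\end{proof}

Now let $W$ be Gaussian over $\F$. Then $W_1$ and $W_2$ are independent and Gaussian. Let $S=(W_1W_1\h)^{-1}$. The matrix $R=W_1\h S^{1/2}$ has orthonormal columns, and we complete it to a unitary matrix $[R\ R_\perp]$ depending only on $W_1$. The right inverses of $W_1$ are the matrices $K=RS^{1/2}+R_\perp Y$ with $Y\in\F^{p\times k}$. The matrices
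\[
G=W_2R\in\F^{N\times k},\qquad \Omega=W_2R_\perp\in\F^{N\times p}
\]
are Gaussian, and $G,\Omega,S$ are independent. For a fixed positive definite $k\times k$ matrix $D$ and a positive semidefinite $N\times N$ matrix $\Lambda$, define
\begin{equation}\label{e_T}
T(\Lambda)=\min_{Y\in\F^{p\times k}}\normf{\Lambda^{1/2}(GS^{1/2}D+\Omega Y)}^2 .
\end{equation}
Lemma~\ref{l_struct} says that
\begin{equation}\label{e_red}
\Delta\le T(\Sigma_2^{4q+2})\quad\text{with}\quad D=\Sigma_1^{-2q}.
\end{equation}
The function $T$ is homogeneous of degree one and nondecreasing in the semidefinite order. At $\Lambda=\Id$ the minimization projects away $\range(\Omega)$, which has dimension $p$ and is independent of $G$ and $S$. Therefore $T(\Id/N)$ has the law of $\tr(D^2X_N)$.

\begin{theorem}[A flat tail is the worst]\label{t_flat}
Let $N>p$. For every positive semidefinite $\Lambda$ with trace one, $T(\Lambda)\lest T(\Id/N)$.
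\end{theorem}

For $k=1$, $p=0$ and $\F=\R$, this is a classical inequality for generalized Student statistics, see H\'ajek~\cite{hajek}. In that case it follows from the concavity of the $\chi_1^2$ distribution function. For general $k$ and $p$, we instead show that a certain sum of second derivatives is nonpositive for every splitting of the coordinates into two groups. This excludes every maximizer other than the flat one.

\subsection{Proof of Theorem~\ref{t_flat}}

The matrices $S^{1/2}D$ and $DS^{1/2}$ have the same singular values. Also $G$ is independent of $S$ and invariant under unitary transformations from the right. So we may replace $S^{1/2}D$ by $DS^{1/2}$ in~\eqref{e_T} without changing the law of $T(\Lambda)$, and we do so in this subsection.

Fix a smooth nondecreasing function $\varphi$ whose derivative has compact support in $(0,\infty)$, and put $u(\Lambda)=\E\,\varphi(T(\Lambda))$. This function is bounded. It depends only on the eigenvalues of $\Lambda$, because $[G\ \Omega]$ is invariant under unitary transformations from the left.

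Let $\Lambda=\diag(\lambda_1,\dots,\lambda_N)$ be positive definite. Let $P$ be the orthogonal projector onto $\range(\Lambda^{1/2}\Omega)$, and put
\[
B=(\Id-P)\Lambda^{1/2}GD,\qquad C=BSB\h .
\]
Then $P$ and $B$ are independent of $S$, and almost surely
\[
T=T(\Lambda)=\tr C,\qquad C\succeq0,\qquad PC=0,\qquad \tr P=p .
\]
We abbreviate $\varphi'=\varphi'(T)$, $\varphi''=\varphi''(T)$ and $u_i=\partial u/\partial\lambda_i$.

\begin{lemma}\label{l_second}
The function $u$ is smooth on the positive definite matrices. If $\lambda_i\ne\lambda_j$, then $h_{ij}:=\lambda_i\lambda_j(u_i-u_j)/(\lambda_i-\lambda_j)$ satisfies
\begin{equation}\label{e_h}
h_{ij}=\E\Big[\tfrac2\beta\,\varphi''|C_{ij}|^2-\varphi'\big(P_{jj}C_{ii}+P_{ii}C_{jj}+2(2-\beta)P_{ij}C_{ij}\big)\Big].
\end{equation}
\end{lemma}
\begin{proof}
Let $E$ be Hermitian with $\|E\|_2\le1/2$, and put $\Lambda_E=\Lambda^{1/2}(\Id+E)\Lambda^{1/2}$ and $F=BS^{1/2}$. Then $T(\Lambda_E)$ is the minimum of $\tr[(F+Y)\h(\Id+E)(F+Y)]$ over all $Y$ with $PY=Y$. Since $PF=0$, completing the square gives
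\begin{equation}\label{e_pert}
T(\Lambda_E)=\tr C+\tr(EC)-\tr\big(EP(\Id+PEP)^{-1}PEC\big).
\end{equation}
We have $T/2\le T(\Lambda_E)\le3T/2$, and each derivative of~\eqref{e_pert} with respect to $E$ is bounded by a constant times $T$. As $\varphi'$ has compact support, each derivative of $\varphi(T(\Lambda_E))$ is bounded by a deterministic constant. Thus $u$ is smooth, and we may differentiate under the expectation.

Take $E=\zeta e_ie_j\h+\bar\zeta e_je_i\h$ with $|\zeta|=1$. The matrix $\Lambda_{sE}$ has the same eigenvalues as $\Lambda$, except that $\lambda_i$ increases and $\lambda_j$ decreases by $s^2\lambda_i\lambda_j/(\lambda_i-\lambda_j)+O(s^4)$. The second derivative of $u(\Lambda_{sE})$ at $s=0$ is therefore $2h_{ij}$. By~\eqref{e_pert} it also equals
\[
\E\big[\varphi''\,(\tr EC)^2-2\varphi'\tr(EPEC)\big],
\]
where
\[
\tr EC=2\operatorname{Re}(\zeta C_{ji}),\qquad
\tr(EPEC)=P_{jj}C_{ii}+P_{ii}C_{jj}+2\operatorname{Re}(\zeta^2P_{ji}C_{ji}).
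\]
In the real case take $\zeta=1$. In the complex case average over $\zeta=1$ and $\zeta=\mathrm i$.
\end{proof}

The term with $\varphi''$ has no sign. We remove it by a Stein-type integration by parts in one Schur complement. Let $\E_S$ denote expectation over $S$ with $G$ and $\Omega$ fixed.

\begin{lemma}\label{l_ibp}
For every index $i$ and every index set $J$,
\[
\frac2\beta\sum_{j\in J}\E_S\big[\varphi''|C_{ij}|^2\big]\le\kappa\,\E_S[\varphi'C_{ii}],\qquad \kappa=\Big(p+1-\frac2\beta\Big)_+ .
\]
\end{lemma}
\begin{proof}
If row $i$ of $B$ is zero, both sides vanish. Otherwise, since the law of $S$ is invariant under unitary conjugation, we may assume that this row is a nonzero multiple of $e_k\h$. Partition $M=W_1W_1\h$ after its first $k-1$ rows and columns. The Schur complement $\chi=M_{22}-M_{21}M_{11}^{-1}M_{12}$ has the density $f$ in~\eqref{e_density}. It is independent of $(M_{11},M_{12})$, because it is the squared norm of the component of the last row of $W_1$ orthogonal to the other rows. Block inversion gives
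\[
S=\begin{bmatrix}M_{11}^{-1}&0\\0&0\end{bmatrix}+\frac{zz\h}{\chi},\qquad z=\begin{bmatrix}-M_{11}^{-1}M_{12}\\1\end{bmatrix}.
\]
Condition on $(M_{11},M_{12})$ and put $y=Bz$, so that $y_i\ne0$. The first summand of $S$ contributes nothing to row $i$ of $C$. Hence, for some $c_0\ge0$ that does not depend on $\chi$,
\[
C_{ij}=y_i\bar y_j/\chi\quad\text{for all }j,\qquad T=c_0+\|y\|^2/\chi .
\]
The function $\varphi'(T)$ vanishes for small $\chi$, and $f$ vanishes at infinity. Integrating by parts and using $f'\le(\alpha-1)f/\chi$ and $\varphi'\ge0$, we obtain
\[
\int_0^\infty\frac{\varphi''(T)}{\chi^2}f\,d\chi=\frac1{\|y\|^2}\int_0^\infty\varphi'(T)f'\,d\chi\le\frac{(\alpha-1)_+}{\|y\|^2}\int_0^\infty\frac{\varphi'(T)}{\chi}f\,d\chi .
\]
Multiply by $\frac2\beta|y_i|^2\sum_{j\in J}|y_j|^2$. The result follows from $\sum_{j\in J}|y_j|^2\le\|y\|^2$ and $\frac2\beta(\alpha-1)_+=\kappa$.
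\end{proof}

\begin{lemma}\label{l_cut}
Let $I,J$ partition $\{1,\dots,N\}$, with $\lambda_i\ne\lambda_j$ whenever $i\in I$ and $j\in J$. Then $\sum_{i\in I,\,j\in J}h_{ij}\le0$.
\end{lemma}
\begin{proof}
We show that the sum of the integrands in~\eqref{e_h} has nonpositive expectation for each fixed $(G,\Omega)$. Put $\bar C=\E_S[\varphi'C]$, so that $\bar C\succeq0$ and $P\bar C=0$. Let $\Pi$ be the coordinate projector onto $I$, and define
\[
a=\tr(\Pi\bar C),\qquad b=\tr\bar C-a,\qquad x=\tr(\Pi P).
\]
After exchanging $I$ and $J$ if necessary, we may assume that $a\le b$. This choice may depend on $(G,\Omega)$, since~\eqref{e_h} is symmetric in $i$ and $j$.

By Lemma~\ref{l_ibp}, summed over $i\in I$, the terms with $\varphi''$ contribute at most $\kappa a$. The terms $P_{jj}C_{ii}+P_{ii}C_{jj}$ contribute
\[
-(p-x)a-xb=-pa-x(b-a).
\]
In the complex case $\kappa=p$ and there are no further terms, so the total is at most $-x(b-a)\le0$. In the real case with $p=0$, we have $\kappa=0$ and $P=0$, and the total is again nonpositive.

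It remains to treat the real case with $p\ge1$, where $\kappa=p-1$. The last terms in~\eqref{e_h} contribute $2c$, where, using $P\bar C=0$,
\[
c=-\sum_{i\in I,\,j\in J}P_{ij}\bar C_{ij}=-\tr\big(\Pi P(\Id-\Pi)\bar C\big)=\tr(\Pi P\Pi\bar C).
\]
We must therefore prove that
\begin{equation}\label{e_need}
2c\le a+x(b-a).
\end{equation}
There are two bounds for $c$. First, $c\le\tr(\Pi P\Pi)\tr(\Pi\bar C\Pi)=xa$. Second, $P\bar C^{1/2}=0$ and $\|\Pi-\frac12\Id\|_2=\frac12$, so
\[
c=\normf{P\Pi\bar C^{1/2}}^2=\normf{P(\Pi-\tfrac12\Id)\bar C^{1/2}}^2\le\frac{a+b}{4}.
\]
If $x\le1/2$, the first bound gives $2c\le a$. If $x\ge1/2$, the second gives $2c\le a+\frac12(b-a)\le a+x(b-a)$. This proves~\eqref{e_need}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_flat}]
Fix $\eta>0$. Since $u$ is bounded and continuous, the function $u+\eta\sum_j\log\lambda_j$ attains its maximum on the open simplex $\{\lambda_j>0,\ \sum_j\lambda_j=1\}$. At a maximizer, $u_j+\eta/\lambda_j$ does not depend on $j$. Thus $h_{ij}=\eta$ whenever $\lambda_i\ne\lambda_j$.

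If the coordinates of the maximizer were not all equal, we could take for $I$ the set of indices of its largest coordinate. This would give $\sum_{I\times J}h_{ij}=\eta|I||J|>0$, contradicting Lemma~\ref{l_cut}. So the maximizer is $\Id/N$, and for every $\Lambda$ in the open simplex,
\[
u(\Lambda)+\eta\sum_j\log\lambda_j\le u(\Id/N)-\eta N\log N .
\]
Letting $\eta\to0$ gives $u(\Lambda)\le u(\Id/N)$. For $t\ge0$, the indicator of $(t,\infty)$ is an increasing limit of admissible functions $\varphi$. This proves the theorem for positive definite $\Lambda$. For singular $\Lambda$, we have
\[
T(\Lambda)\le T(\Lambda+\eta\Id)\lest(1+N\eta)\,T(\Id/N),
\]
and we let $\eta\to0$ again.
\end{proof}

\subsection{Proofs of Theorems~\ref{t_upper} and~\ref{t_lower}}

\begin{proof}[Proof of Theorem~\ref{t_upper}]
Inequality~\eqref{e_weighted} follows from~\eqref{e_red}, Theorem~\ref{t_flat} and homogeneity. Since $\sum_{j>k}\sigma_j^{4q+2}\le\sigma_{k+1}^{4q}\theta$ and $\tr(\Sigma_1^{-4q}X_N)\le\sigma_k^{-4q}Z_N$, we get $\rho\lest Z_N$. For $N'>N$, apply Theorem~\ref{t_flat} in dimension $N'$, with $D=\Id$ and $\Lambda=\diag(\Id_N/N,0)$. This gives $Z_N\lest Z_{N'}$, and $Z_N\lest Z_\infty$ follows as $N'\to\infty$.

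For sharpness, let $\sigma>1$ and consider
\begin{equation}\label{e_hard}
A=U\Sigma V\h,\qquad\Sigma=\diag(\sigma\Id_k,\Id_N),
\end{equation}
where $U$ and $V$ have $k+N$ orthonormal columns. Let $P$ project onto $\range(\Omega)$, and put $F=(\Id-P)GS^{1/2}$ and $\gamma=\sigma^{-(2q+1)}$. There is a right inverse $K$ of $W_1$ with $W_2K=F$, and $[K\ R_\perp]$ is invertible. In the coordinates given by $U$, the range of $Q$ is therefore spanned by the two mutually orthogonal blocks
\[
\begin{bmatrix}\Id\\ \gamma F\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}0\\ \Omega\end{bmatrix}.
\]
Orthonormalizing each block gives
\[
Q\h AA\h Q=\Id+(\sigma^2-1)\diag\big((\Id+\gamma^2F\h F)^{-1},\,0\big).
\]
We insert this in~\eqref{e_ritz} and use $\tau=1/\sigma$ and $\theta=N$. The result is
\begin{equation}\label{e_limit}
\rho=\frac{1-\sigma^{-2}}{N}\tr\big[F\h F(\Id+\gamma^2F\h F)^{-1}\big]\ \uparrow\ \frac{\normf{F}^2}{N}\qquad(\sigma\to\infty).
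\end{equation}
The limit has the law of $Z_N$, which proves~\eqref{e_exact}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_lower}]
By orthogonalizing the test vectors as they are chosen, and substituting a new direction for any dependent vector, we may assume that they are orthonormal. This does not increase the error. We condition on the internal randomness of the procedure. Take $A$ as in~\eqref{e_hard}, with $U$ fixed and $V$ uniformly distributed. Then the law of $A$ is invariant under unitary transformations from the right.

We claim that for each $j$ there is a random unitary matrix $O_j$, with first columns $w_1,\dots,w_j$ and determined by $Aw_1,\dots,Aw_{j-1}$, such that $AO_j$ has the law of $A$. This is clear for $j=1$. The vector $w_{j+1}$ is a function of the first $j$ columns of $AO_j$. So we can take $O_{j+1}=O_j\diag(\Id_j,O')$, with $O'$ unitary and determined by those columns. Given those columns, the law of $AO_j$ is invariant under right multiplication by $\diag(\Id_j,O')$. This proves the claim.

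It follows that $AW$ has the law of the first $\ell$ columns of $A$. Its range is the image under $U\Sigma$ of a uniformly distributed $\ell$-dimensional subspace of $\F^{k+N}$, just as for a Gaussian test matrix. By~\eqref{e_ritz}, $\rho$ depends only on this range and on the fixed matrix $AA\h=U\Sigma^2U\h$. Hence $\rho$, with $V$ random, has the law given in~\eqref{e_limit}. The supremum of the failure probability over $V$ is at least its average, and we let $\sigma\to\infty$.
\end{proof}

\section{Proofs of Section~\ref{s_tensor}}\label{a_tensor}

\begin{proof}[Proof of Theorem~\ref{t_tensor}]
Let $\rho_i$ be the normalized excess of slice $i$. A slice with $\theta_i=0$ has zero excess almost surely. Therefore
\[
\frac{\Delta(\mc A)}{\omega}=\sum_{i:\,\theta_i>0}\pi_i\rho_i,\qquad\pi_i=\frac{\tau_i^{4q_i}\theta_i}{n_3\,\omega},\qquad\sum_i\pi_i=1 .
\]
Jensen's inequality gives $\E\psi(\Delta(\mc A)/\omega)\le\sum_i\pi_i\E\psi(\rho_i)$, whatever the dependence between the slices. Minkowski's inequality plays a similar role in~\cite{kl}.

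In case (a), Theorem~\ref{t_upper} gives $\rho_i\lest Z_N^{\F_i}(k,\ell)$, and the upper bound follows. For equality, fix $i$ and let $\hat A^{(i)}$ be the matrix~\eqref{e_hard} over $\F_i$. Let its partner slice, if any, be its conjugate, and let all other slices be zero. Then $\Delta(\mc A)/\omega=\rho_i$, and we apply monotone convergence to~\eqref{e_limit}.

In case (b), let $w_1,\dots,w_\ell$ be the columns of the shared real Gaussian matrix. Their complex span contains the vectors $(w_{2j-1}+\mathrm iw_{2j})/\sqrt2$ for $j\le\lfloor\ell/2\rfloor$, which form a Gaussian matrix over $\C$. We regard every slice as a complex matrix. By~\eqref{e_ritz}, this does not change the excess of a real slice. Passing to the smaller test matrix can only increase the excess, so Theorem~\ref{t_upper} gives $\rho_i\lest Z_N^{\C}(k,\lfloor\ell/2\rfloor)$ for every $i$.
\end{proof}

For Theorem~\ref{t_size} we need a tail estimate for $Z_\infty$.

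\begin{lemma}\label{l_tail}
There is an absolute constant $C_0$ such that, over either field, if $p\ge\max\{4k,24\}$ and $tp\ge C_0k$, then
\[
\Prob\{Z_\infty>t\}\le2(tp)^{-p/8},\qquad\E(Z_\infty-t)_+\le t\,(tp)^{-p/8}.
\]
\end{lemma}
\begin{proof}
A variable $\chi$ with density~\eqref{e_density} satisfies
\[
\Prob\{\chi<s\}\le\frac{(\beta s/2)^\alpha}{\Gamma(\alpha+1)}\le\Big(\frac{es}{p}\Big)^\alpha .
\]
The unit sphere of $\F^k$ has a $\frac12$-net with at most $5^{2k}\le5^{p/2}$ points. The net point $v$ closest to a leading eigenvector of $S$ satisfies $v\h Sv\ge\|S\|_2/2$. Since $\alpha\ge p/2$, a union bound gives
\begin{equation}\label{e_top}
\Prob\{\|S\|_2>s\}\le\Big(\frac{10e}{sp}\Big)^{p/2}\qquad\text{for all }s>0 .
\end{equation}
Consider the function
\[
g(W_1)=\Big(\sum_{i=1}^k\big(\sqrt p/10-\sigma_i(W_1)\big)_+^2\Big)^{1/2}.
\]
It is $1$-Lipschitz in the Frobenius norm, by Mirsky's inequality for singular values. By~\eqref{e_top} with $s=100/p$, its median is zero. Gaussian concentration about the median~\cite{ledoux} gives $\Prob\{g\ge s\}\le e^{-s^2/2}$. Thus the probability that $W_1$ has at least $j$ singular values below $\sqrt p/20$ is at most $e^{-jp/800}$.

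Put $y=tp$ and $j=\lceil\sqrt y\,\rceil$, and take $C_0\ge800$. Outside the event just described,
\[
Z_\infty\le j\|S\|_2+400k/p\le2\sqrt y\,\|S\|_2+t/2 .
\]
Using~\eqref{e_top} with $s=t/(4\sqrt y)$, we conclude that
\[
\Prob\{Z_\infty>t\}\le e^{-p\sqrt y/800}+\big(40e/\sqrt y\big)^{p/2}.
\]
If $C_0$ is large enough, each term is at most $y^{-p/8}$. Integrating this bound from $t$ to infinity, and using $p/8-1\ge2$, gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_size}]
Write $L=\log(1/\delta)$.

(a) If $\ell\ge\min\{n_1,n_2\}$ or $\omega=0$, the excess vanishes almost surely. Otherwise Theorem~\ref{t_tensor} applies. The comparison variable has oversampling $p'=\ell-k$ in the slicewise case and $p'=\lfloor\ell/2\rfloor-k$ in the one-slice case. If $C_1\ge8$, then $p'\ge\ell/4\ge C_1\ell_0/4$ in both cases. Put $t=\varepsilon/2$. For a sufficiently large absolute constant $C_1$, we have $p'\ge\max\{4k,24\}$ and
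\[
tp'\ge\frac{C_1}{8}\Big(k+\frac{\varepsilon L}{\log(2+\varepsilon L)}\Big)\ge\max\big\{C_0k,\ \sqrt{2+\varepsilon L}\,\big\}.
\]
We use Markov's inequality, Theorem~\ref{t_tensor} with $\psi(x)=(x-t)_+$, the relation $Z_N\lest Z_\infty$ and Lemma~\ref{l_tail}. They give
\[
\Prob\{\Delta(\mc A)>\varepsilon\omega\}\le\frac{\E(\Delta(\mc A)/\omega-t)_+}{t}\le(tp')^{-p'/8}\le\exp\Big(-\frac{p'}{16}\log(2+\varepsilon L)\Big)\le e^{-C_1L/64}.
\]
This is at most $\delta$ when $C_1\ge64$.

(b) Consider tensors whose only nonzero Fourier slice is the first. On these the rt-SVD is the real r-SVD with test matrix $\hat W^{(1)}$. Theorem~\ref{t_lower} gives $\Prob\{Z_N^\R>\varepsilon\}\le\delta$ for all $N>p$, and hence $\Prob\{Z_\infty^\R>\varepsilon\}\le\delta$.

We bound $Z_\infty$ from below in two ways. First, $Z_\infty\ge k^2/\normf{W_1}^2$, and $\normf{W_1}^2<4k\ell$ with probability at least $3/4$. As $\delta\le1/2$, this forces $\ell>k/(4\varepsilon)$.

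Second, $Z_\infty\ge S_{11}$, and $1/S_{11}$ is chi-square with $2\alpha=p+1\le\ell$ degrees of freedom. Since $\Gamma(\alpha+1)\le(2\alpha)^\alpha$ for these $\alpha$,
\[
\delta\ge\Prob\{\chi^2_{p+1}<1/\varepsilon\}\ge e^{-1/(2\varepsilon)}\frac{(2\varepsilon)^{-\alpha}}{\Gamma(\alpha+1)}\ge e^{-1/(2\varepsilon)}\big(2\varepsilon(p+1)\big)^{-\alpha}.
\]
Taking logarithms and using $1/\varepsilon\le4\ell$ gives
\[
L\le2\ell+\frac\ell2\log\big(2(2+\varepsilon\ell)\big)\le4\ell\log(2+\varepsilon\ell).
\]
If $\ell\le L$, this implies $\ell\ge L/(4\log(2+\varepsilon L))$. The same inequality holds if $\ell>L$, because $4\log2>1$. Averaging the two lower bounds for $\ell$ gives $\ell\ge\ell_0/8$.
\end{proof}

\end{document}
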